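# Limits on the number of analogs in the joint distribution of analog-to-target distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distances from a target to its $K$ best analogs in a catalog of size $L$ are commonly modelled as the first $K$ points of a Poisson process. For independent samples and the correct intensity, this model is accurate in total variation whenever $K=o(L)$. We ask how large $K$ can be when the catalog is one deterministic trajectory. Distances are recorded with $b$ binary digits, where $b$ lies between a large multiple of $\log L$ and a small power of $L$.

Consider an exponentially mixing Lipschitz map on an attractor of upper box dimension less than $n+1$, with $n\ge1$ an integer. We prove that, at every target, every Poisson model of polynomially bounded intensity has total variation error tending to one once $K\gg(L/b)^{n/(n+1)}$. This threshold is sharp for each $n$. For diagonal expanding maps of the $n$-torus with distinct multipliers, the error of the model of Platzer et al., averaged over targets, tends to zero below it. The mixing hypothesis cannot be dropped: for an explicit system of dimension $d\ge3$ with a quasi-periodic component, the model holds up to $K$ of order $L/b^d$.

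## 1. Introduction

Lorenz (1969) searched an archive of weather maps for analogs, that is, for states close to a given target. Van den Dool (1994) and Nicolis (1998) estimated how long such a catalog must be to contain one good analog. Present methods use many analogs at once. This led Platzer et al. (2021) to describe the $K$ smallest analog-to-target distances $r_1\le\dots\le r_K$ by the joint density

$$
p_{1:K}(r_1,\dots,r_K)=\Big(\frac{dL}{\rho^d}\Big)^K\Big(\prod_{k=1}^K r_k\Big)^{d-1}e^{-L(r_K/\rho)^d}. \tag{1}
$$

Here $L$ is the catalog size, $d$ the local dimension and $\rho$ a length scale. They also let the rank $k$ grow, noting that their formulas require $k\ll L$.

For independent samples from a measure with exact power-law scaling, $K=o(L)$ is indeed sufficient (Reiss 1993). In a catalog made of one trajectory, however, all $K$ distances are functions of a single initial condition. It is natural to ask at what value of $K$ this becomes visible in the distances alone.

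The classical Poisson process bound for dependent events (Arratia et al. 1989) stops near $K=\sqrt L$, where two analogs begin to occur at nearby times. We show that, for a family of expanding maps in dimension $d$, Eq. (1) remains valid until $d+1$ analogs occur at nearby times. This happens near $K=L^{d/(d+1)}$. We also show that no exponentially mixing Lipschitz system of that dimension does better.

Section 2 states the results and gives the general arguments. Section 3 compares them with earlier work. Section 4 treats two explicit systems, using estimates proved in appendices A and B.

## 2. Theory

### a. Catalogs, recorded distances and Poisson models

Let $\mathcal A$ be a compact metric space, $T:\mathcal A\to\mathcal A$ a Lipschitz map and $\mu$ an invariant probability measure. The catalog is $x,Tx,\dots,T^{L-1}x$, with $x$ drawn from $\mu$. For a target $z\in\mathcal A$ and $K\le L$, let $r_1\le\dots\le r_K$ be the $K$ smallest values of $\operatorname{dist}(T^tx,z)$.

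Let $n\ge1$ be an integer. The upper box dimension of $\mathcal A$ is less than $n+1$ if, for some $D<n+1$ and all $\varepsilon\le1$, one can cover $\mathcal A$ by $C\varepsilon^{-D}$ sets of diameter at most $\varepsilon$. The system is *exponentially mixing* if

$$
|\operatorname{Cov}(f,g\circ T^t)|\le Ce^{-ct}\|f\|\,\|g\|,\qquad \|f\|=\sup|f|+\operatorname{Lip}f, \tag{2}
$$

for all Lipschitz $f,g$. The letters $c,C$ denote positive constants that may change from line to line. All limits are taken as $L\to\infty$.

The vector $(r_1,\dots,r_K)$ is a Lipschitz function of $x$. If $K$ exceeds the box dimension, it lies in a Lebesgue-null set and has no density. A comparison with Eq. (1) therefore needs a finite precision. For an integer $b$, put $\delta=2^{-b}$ and record a distance $r$ as $[r]=\lfloor r/\delta\rfloor$.

A *Poisson model* is the sequence $r_1^*<r_2^*<\cdots$ of points of a Poisson process on $[0,\infty)$ whose intensity function $\lambda$ is locally integrable and has infinite integral. Its error is the total variation distance

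$$
\mathrm{TV}(z)=d_{\rm TV}\big(([r_k])_{k\le K},\,([r_k^*])_{k\le K}\big)\in[0,1].
$$

This error is nondecreasing in $K$. Eq. (1) is the case $\lambda(r)=Ld\,r^{d-1}/\rho^d$.

### b. Scaling of the admissible number of analogs with dimension

A heuristic count suggests the answer. A given time supplies an analog with probability about $K/L$, and $b$ digits allow prediction over about $b$ steps. The number of groups of $j$ analogs within one such horizon is then about $K(Kb/L)^{j-1}$. In dimension $d$, the distances in a group can vary freely if $j\le d$, but must satisfy a relation if $j=d+1$. Relations should thus appear when $K^{d+1}b^d/L^d$ is of order one. The first two theorems make this precise.

**Theorem 1 (failure).** *Suppose that $\mathcal A$ has upper box dimension less than $n+1$. For each $a>0$ there is a constant $C_0$ with the following property. Let $C_0\log L\le b\le L^{1/3}$, and assume either that*

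*(i) $K\ge C_0L/b$, or that*

*(ii) the system is exponentially mixing and $K/(L/b)^{n/(n+1)}\to\infty$.*

*Then $\mathrm{TV}(z)\to1$, uniformly over all targets $z$ and all Poisson models with $\lambda\le L^a$ on $[0,\operatorname{diam}\mathcal A+1]$.*

With $a=2$, this covers Eq. (1) for any fixed $d\ge1$ and $\rho>0$.

In the next two theorems, $\mathcal A=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries its flat Euclidean distance and Lebesgue measure. The model is Eq. (1) with $\rho^{-d}=\omega_d$, the volume of the unit ball. We assume

$$
\log L\le b\le L^{\gamma},\qquad \gamma=\frac1{7d(d+1)}. \tag{3}
$$

**Theorem 2 (sharpness).** *Let $d\ge1$ and $Tx=(q_1x_1,\dots,q_dx_d)$, with integers $2\le q_1<\dots<q_d$. Assume (3) and $K=o\big((L/b)^{d/(d+1)}\big)$. Then $\int \mathrm{TV}(z)\,dz\to0$.*

These maps satisfy (2), because the preimages of a point under $T^t$ form a grid of mesh at most $2^{-t}$. Theorem 1 therefore applies with $n=d$. For $C_0\log L\le b\le L^\gamma$, their target-averaged error passes from zero to one at

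$$
K\asymp (L/b)^{d/(d+1)} .
$$

**Theorem 3 (a quasi-periodic component).** *Let $d\ge3$, $\phi=(\sqrt5-1)/2$ and $Tx=(2x_1,\dots,2x_{d-1},x_d+\phi)$. There is $c_0>0$ such that (3) and $K\le c_0L/b^d$ imply $\sup_z\mathrm{TV}(z)\to0$.*

### c. Failure of the joint distribution above the threshold

We prove Theorem 1. The value of $\mathrm{TV}(z)$ does not depend on $\lambda$ beyond $\operatorname{diam}\mathcal A+1$, so we may assume $\lambda\le L^a$ everywhere.

#### 1) Relations between $n+1$ distances

Let $\ell\ge2$ be a Lipschitz constant of $T$, and put $\kappa=n+1-D>0$. Choose $c_1>0$ with $\ell^{c_1D}\le2^{\kappa/2}$, and set $\tau=\lfloor c_1b\rfloor$. Let $\Sigma$ be the set of all tuples

$$
\big([\operatorname{dist}(T^{t_i}y,z)]\big)_{0\le i\le n},\qquad y\in\mathcal A,\quad 0\le t_0,\dots,t_n\le\tau .
$$

Cover $\mathcal A$ by $C(\ell^\tau/\delta)^D$ sets of diameter at most $\delta\ell^{-\tau}$. On each set, and for fixed times, every entry takes at most two values. Hence

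$$
|\Sigma|\le C(2\tau+2)^{n+1}(\ell^\tau/\delta)^D .
$$

Say that a list of recorded distances *has a relation* if $n+1$ of its entries, of distinct ranks and taken in some order, form a tuple in $\Sigma$. Under the Poisson model, the expected number of such tuples is at most

$$
|\Sigma|(L^a\delta)^{n+1}\le Cb^{n+1}L^{a(n+1)}2^{-\kappa b/2}. \tag{4}
$$

This tends to zero if $C_0$ is large.

The true list has a relation whenever $n+1$ analogs occur within $\tau$ consecutive times. This is certain if $K>n\lceil L/\tau\rceil$, which proves (i).

#### 2) Reduction to visits to a ball

Assume (ii). Since $(L/b)^{1/2}\ge L^{1/3}\ge b$, we have $K/b\to\infty$.

Each rounding cell has intensity at most $L^a\delta\le1$. We can therefore choose multiples $R_1<R_2$ of $\delta$ with

$$
\int_0^{R_1}\lambda=\frac K4+O(1),\qquad \int_0^{R_2}\lambda=\frac K2+O(1).
$$

For large $L$ we have $R_2-R_1\ge L^{-a}$.

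Let $G$ be the event that the list has no relation, that at least $K/8$ distances are below $R_1$, and that the $K$-th distance is at least $R_2$. This event depends only on the recorded values. Its probability under the model tends to one, by (4) and Chebyshev's inequality. It remains to show that its true probability $\mathbb P(G)$ tends to zero.

Take an $L^a$-Lipschitz function $f$ lying between the indicators of the open balls $B(z,R_1)$ and $B(z,R_2)$. Put $m=\int f\,d\mu$. Markov's inequality gives $\mathbb P(G)\le8Lm/K$. It therefore suffices to treat the case $Lm\ge\varepsilon K$, for each fixed $\varepsilon>0$.

Call $t$ a *visit* if $f(T^tx)>0$. On $G$, every visit in the catalog supplies one of the $K$ analogs. Thus, on $G$, no $\tau$ consecutive times of the catalog contain $n+1$ visits.

#### 3) Existence of $n+1$ nearby visits

We will choose an integer $s$ depending only on the system and on $a$, and put $w=\lfloor\tau/s\rfloor$. The choice of $s$ uses only the inequality $w\ge\log L$, which is ensured afterwards by increasing $C_0$. Define

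$$
N=\sum_{0\le t<w}f\circ T^t,\qquad g=\min(N,1),\qquad g'=\min\big((N-n)_+,1\big).
$$

Both $g$ and $g'$ have norm at most $e^{Cw}$. Since $N\le ng+wg'$ and $\mathbb EN=mw$, one of the following two cases occurs.

*Case 1: $\mathbb Eg'\ge m/2$.* Put $H=g'$. If $H>0$, there are at least $n+1$ visits before time $w$.

*Case 2: $\mathbb Eg\ge mw/(2n)$.* For large $L$ this implies $\mathbb Eg\ge1/L\ge e^{-w}$. Put $H_0=g$ and

$$
H_i=H_{i-1}\cdot(g\circ T^{s_iw}),\qquad 1\le i\le n,
$$

where the integers $0<s_1<\dots<s_n$ are chosen successively. At step $i$ we have $\|H_{i-1}\|\le e^{C_iw}$ and $\mathbb EH_{i-1}\ge e^{-C_iw}$, with $C_i$ determined by the earlier choices. By (2), a large enough constant $s_i$ gives $\mathbb EH_i\ge\frac12\mathbb EH_{i-1}\,\mathbb Eg$. Put $H=H_n$. Then $\mathbb EH\ge c(mw)^{n+1}$, and $H>0$ implies a visit in each of $n+1$ disjoint windows before time $(s_n+1)w$.

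In both cases $0\le H\le1$ and $\|H\|\le e^{Cw}$. Moreover, for any fixed $s$,

$$
\frac Lw\,\mathbb EH\ge c\min\Big(\frac{Lm}{w},\,Lm^{n+1}w^n\Big)\longrightarrow\infty. \tag{5}
$$

In particular $\mathbb EH\ge e^{-w}$ for large $L$. By (2), we can choose $s>s_n$ so that

$$
|\operatorname{Cov}(H,H\circ T^t)|\le e^{-w}(\mathbb EH)^2\qquad\text{for }t\ge sw .
$$

With $M=\lfloor L/(sw)\rfloor$, Chebyshev's inequality and (5) give

$$
\mathbb P\Big(\sum_{0\le i<M}H\circ T^{isw}=0\Big)\le\frac1{M\,\mathbb EH}+e^{-w}\longrightarrow0 .
$$

When the sum is positive, the catalog has $n+1$ visits within $sw\le\tau$ consecutive times. Hence $\mathbb P(G)\to0$. All estimates are uniform in $z$ and $\lambda$, which proves Theorem 1. ∎

### d. Poisson approximation in the presence of small groups

Below the threshold, a catalog may contain many groups of at most $d$ nearby analogs. We need a bound that does not require these groups to be absent.

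Let $U$ be a finite set with a positive probability vector $\nu$. Let $(Y_t)_{t\in I}$, with $I\subset\mathbb Z$ finite, take values in $U\cup\{\varnothing\}$. Suppose that two subfamilies are independent whenever their index sets are more than $W$ apart.

A time $t$ is *occupied* if $Y_t\ne\varnothing$. A *chain* is a nonempty set $S\subset I$ whose consecutive elements differ by at most $W$. Let $E_S$ be the event that all times in $S$ are occupied. Write $\Xi=\sum_t\mathbf e_{Y_t}\in\mathbb N^U$, where the $\mathbf e_u$ are the unit vectors and $\mathbf e_\varnothing=0$. Let $\Pi$ have independent Poisson coordinates of means $\Lambda\nu_u$, with $\Lambda\ge2$.

**Proposition.** *Let $n\ge1$ and $(2W+1)m\le1$. Assume the following.*

*(a) For every $t$ and every $h\ge0$, $\ \mathbb E[h(Y_t);E_{\{t\}}]\le m\|h\|_{L^2(\nu)}$.*

*(b) For every chain $S$ with $2\le|S|\le n$ there are numbers $A_S,\eta_S\ge0$ such that*

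$$
\mathbb E[h(Y_S);E_S]\le A_S\sigma+\eta_S .
$$

*This is required whenever $h:U^S\to[0,2]$ and $\sigma\ge0$ satisfy $\sum_{u_s,u_t}h(u)^2\nu_{u_s}\nu_{u_t}\le\sigma^2$ for some distinct $s,t\in S$ and all values of the other variables.*

*Then, with sums over chains and with $C$ depending only on $n$,*

$$
\begin{aligned}
d_{\rm TV}(\Xi,\Pi)\le{}&\sum_u|\mathbb E\Xi_u-\Lambda\nu_u|+C\sum_{|S|=n+1}\mathbb P(E_S)+C\sum_{2\le|S|\le n}\eta_S\\
&+C\,\frac{\log\Lambda}{\Lambda}\Big(|I|(2W+1)m^2+\sum_{2\le|S|\le n}A_S\Big).
\end{aligned} \tag{6}
$$

*Proof.* Fix $f:\mathbb N^U\to[0,1]$. For $p\in[0,1]$, let $N$ have independent Poisson coordinates of means $\theta_u=(1-p)\Lambda\nu_u$. Put $f_p(\xi)=\mathbb Ef(\xi+N)$ and $\Delta_uf(\xi)=f(\xi+\mathbf e_u)-f(\xi)$.

*Smoothing.* For $p<1$, summation by parts gives $\Delta_u\Delta_vf_p(\xi)=\mathbb E[f(\xi+N)P_{uv}]$, where

$$
P_{uv}=\Big(\frac{N_u}{\theta_u}-1\Big)\Big(\frac{N_v}{\theta_v}-1\Big)\quad(u\ne v),\qquad
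P_{uu}=\frac{N_u(N_u-1)}{\theta_u^2}-\frac{2N_u}{\theta_u}+1 .
$$

These Charlier polynomials, indexed by unordered pairs, are centred and orthogonal. Their squared norms are $1/(\theta_u\theta_v)$ and $2/\theta_u^2$ respectively. Since $\operatorname{Var}f(\xi+N)\le1/4$ and $|\Delta_u\Delta_vf_p|\le2$, Bessel's inequality gives, for every $\xi$,

$$
\sum_{u,v}\nu_u\nu_v\,|\Delta_u\Delta_vf_p(\xi)|^2\le\sigma_p^2,\qquad \sigma_p=\min\Big(2,\frac1{(1-p)\Lambda}\Big). \tag{7}
$$

*Interpolation.* Let $\chi_t$ be independent Bernoulli variables of mean $p$, independent of $Y$. For $I'\subset I$, put $\xi(I')=\sum_{t\in I'}\chi_t\mathbf e_{Y_t}$. The function $F(p)=\mathbb Ef_p(\xi(I))$ satisfies $F(0)=\mathbb Ef(\Pi)$, $F(1)=\mathbb Ef(\Xi)$ and

$$
F'(p)=\sum_t\mathbb E\Delta_{Y_t}f_p\big(\xi(I\setminus\{t\})\big)-\Lambda\sum_u\nu_u\,\mathbb E\Delta_uf_p\big(\xi(I)\big).
$$

Let $Y_t'$ be an independent copy of $Y_t$. Replacing the subtracted term by $\sum_t\mathbb E\Delta_{Y'_t}f_p(\xi(I))$ costs at most the first term of (6).

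The two expectations indexed by $t$ become equal if all times within $W$ of $t$ are removed from the argument of $\xi$. Put these times back one at a time. The remaining part of $|F'(p)|$ is then at most the sum of the terms

$$
\begin{aligned}
e(s,t)&=\mathbb E\big|\Delta_{Y_t}\Delta_{Y_s}f_p(\xi(I'))\big|,&&0<|s-t|\le W,\\
e'(s,t)&=\mathbb E\big|\Delta_{Y'_t}\Delta_{Y_s}f_p(\xi(I'))\big|,&&|s-t|\le W .
\end{aligned}
$$

In each term, $I'$ is a deterministic set that omits $s$. In $e(s,t)$ it also omits $t$.

The integrands vanish unless $s$ is occupied. We split them according to the maximal chain $S$ of occupied times containing $s$. In $e(s,t)$, only chains that also contain $t$ contribute.

*Chains with at most $n$ elements.* When the maximal chain is $S$, the other times within $W$ of $S$ are unoccupied, so they can be deleted from $I'$. After deleting them, enlarge the event to $E_S$. Then condition on all the $\chi_i$ and on the $Y_i$ at distance more than $W$ from $S$. This does not change the law of $Y_S$.

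By (7) and (b), the contribution of $S$ to $e(s,t)$ is at most $A_S\sigma_p+\eta_S$.

For $e'(s,t)$, first integrate $Y'_t$ using (a). This leaves $m$ times a function bounded by $2$. By (7), the $L^2(\nu)$ norm of that function in the variable $u_s$ is at most $\sigma_p$, for all values of the other variables. The contribution is therefore at most $m^2\sigma_p$ if $|S|=1$, and at most $m(A_S\sigma_p+\eta_S)$ otherwise.

*Longer chains.* A longer chain contains a chain of exactly $n+1$ elements through $s$, and also through $t$ in the case of $e(s,t)$. These cases contribute at most $2\sum_{S\ni s,t}\mathbb P(E_S)$ to $e(s,t)$ and at most $2m\sum_{S\ni s}\mathbb P(E_S)$ to $e'(s,t)$, with $|S|=n+1$ in both sums.

Now sum over $s$ and $t$, using $(2W+1)m\le1$. Integrating in $p$, with $\int_0^1\sigma_p\,dp=(1+\log2\Lambda)/\Lambda$, gives (6). ∎

## 3. Consequences for the use of analogs

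### a. Relation to previous studies

Poisson limits for visits to small balls are known for many chaotic systems. Pène and Saussol (2020) include the positions of the visits. Su and Bunimovich (2022) give total variation rates for the process of visit times. Auer and Liu (2026) treat nested balls under exponential mixing. These Poisson limits concern a bounded expected number of visits, which corresponds to fixed $K$.

For growing $K$, the process bound of Arratia et al. (1989) has order $K^2b/L$ in the setting of section 4a. It is enough for Theorem 2 when $d=1$. For $d\ge2$, Theorem 2 reaches values of $K$ at which that bound diverges as a power of $L$.

The interpolation in section 2d is the generator form of Stein's method, due to Barbour (1988), who obtained a factor $\log\Lambda/\Lambda$ for independent marks. Roos (2017) gives sharper bounds for independent marks, using Charlier polynomials and $L^2$ norms, and estimate (7) is of the same kind. Chen and Xia (2004, 2011) obtain such factors under local dependence, in a weaker Wasserstein metric. The Proposition keeps total variation under dependence by using the joint densities of small groups.

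The covering argument in section 2c is related to the dimension counts used for delay embeddings (Sauer et al. 1991). Here the observation times are random, and the list of distances does not reveal them.

On fractal attractors, a pure power law can also fail for geometric reasons (del Amo et al. 2024). Theorem 1 describes a different obstruction. It persists when the mass of small balls is exactly a power of the radius, and no polynomially bounded intensity removes it.

### b. Choosing the number of analogs

In the ranges of Theorems 2 and 3, Eq. (1) gives the asymptotically correct distribution of every statistic of the recorded distances. This includes dimension estimators and weighted sums. For $b$ of order $\log L$, the range in Theorem 2 is about $L^{1/2}$, $L^{2/3}$ and $L^{3/4}$ in dimensions one, two and three. For these maps, higher dimension makes analogs more distant but lets the model describe more of them.

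Theorem 1 applies to the classical Lorenz attractor with its physical measure, sampled at any fixed time step. That flow is exponentially mixing (Araújo and Melbourne 2016). It contracts volume uniformly, so its attractor has upper box dimension less than three (Hunt 1996). Under the conditions of Theorem 1, every Poisson model for it therefore fails when $K\gg(L/b)^{2/3}$. We do not claim validity below this value for the Lorenz system.

The failure concerns the whole list of distances. It does not imply that an individual marginal is inaccurate. The test that detects it uses knowledge of $T$, and the constant $C_0$ may be large.

## 4. Two explicit systems

Both proofs use the same reduction. Choose a small radius $R$, and let $\Lambda=L\omega_dR^d$. Set

$$
Y_t=\begin{cases}[\operatorname{dist}(T^tx,z)]&\text{if }\operatorname{dist}(T^tx,z)<R,\\ \varnothing&\text{otherwise.}\end{cases}
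$$

Let $\nu$ be the law of $[R\sqrt v\,]$ when $v$ has density $\frac d2v^{d/2-1}$ on $[0,1)$. The recorded points of the model below $R$ then have counts distributed as $\Pi$. If $\Lambda\ge2K$ and $\Lambda\to\infty$, there are at least $K$ such points with probability tending to one. Hence

$$
\mathrm{TV}(z)\le d_{\rm TV}(\Xi,\Pi)+o(1). \tag{8}
$$

Put $W=b+\lceil6\log L\rceil$, so that $\log L\le W\le8b$. In each expanding coordinate of $T^tx$, keep the first $W$ digits in the base given by the multiplier. Replace the other digits by fresh independent uniform digits, separately for each $t$.

The modified points are still uniform, and their expanding coordinates are independent across time gaps larger than $W$. Each point moves by at most $\sqrt d\,2^{-W}$. A given mark $Y_t$ therefore changes with probability at most $C2^{b-W}\le L^{-3}$, and $\Xi$ changes with probability at most $L^{-2}$.

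### a. Expanding maps of the torus

We prove Theorem 2. By monotonicity we may assume $K\ge L^{1/4}$. Choose $R$ with $m=\omega_dR^d=2K/L$, so that $\Lambda=2K$. Then

$$
\Theta:=LW^dm^{d+1}\to0,\qquad L^{-1}\le m\le L^{-1/(d+1)} .
$$

We apply the Proposition to the modified marks, with $n=d$. Condition (a) holds, $(2W+1)m\to0$, and the first term of (6) vanishes.

We may estimate $\mathbb P(E_S)$ and verify (b) using the true orbit. Doing so costs $CL^{-3}$ per chain, and there are at most $CLW^d\le CL^2$ chains to consider.

Fix $\varepsilon>0$; constants may now depend on it. Call a chain *spread* if each of its gaps $g$ satisfies $q_1^g\ge\varepsilon/R$.

If two occupied times differ by $g$, then $(q_1^g-1)z_1$ lies within $2q_1^gR$ of an integer. The targets with this property have measure at most $4q_1^gR$. Sum over those $g\ge1$ with $q_1^g<\varepsilon/R$. Outside a set of targets of measure at most $8\varepsilon$, only spread chains can be occupied.

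For a spread chain $S=\{t_1<\dots<t_j\}$ with $j\le d+1$, let $y_{il}\in(-\frac12,\frac12]$ represent $q_l^{t_i}x_l-z_l$ modulo one. For every $z$ and $l$,

$$
\operatorname{Leb}\{x_l:|y_{il}|\le2R\text{ for all }i\le j\}\le(CR)^j. \tag{9}
$$

Indeed, given $y_{i+1,l},\dots,y_{jl}$, the value $y_{il}$ is uniform on $q_l^g$ equally spaced points, where $g=t_{i+1}-t_i$. It lies in $[-2R,2R]$ with probability at most $4R+q_l^{-g}\le CR$.

Multiplying (9) over the coordinates gives $\mathbb P(E_S)\le Cm^j$. Spread chains of size $d+1$ therefore contribute at most $C\Theta$ to (6). Smaller chains are handled by the following lemma, proved in appendix A.

**Lemma.** *For a spread chain $S$ with $2\le|S|\le d$, condition (b) holds for the true orbit with numbers satisfying*

$$
\int A_S(z)\,dz\le CW^{2d}m^{3/2},\qquad \int\eta_S(z)\,dz\le Cm^{d+1}.
$$

There are at most $CLW^{d-1}$ such chains, and $\log\Lambda\le W$. Equations (6) and (8) give

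$$
\int\mathrm{TV}(z)\,dz\le8\varepsilon+C\Theta+CW^2m+CW^{3d}m^{1/2}+o(1).
$$

By (3), $W^{3d}m^{1/2}\le CL^{-1/(14(d+1))}$, and $W^2m$ is smaller. The upper limit is thus at most $8\varepsilon$. Since $\varepsilon$ is arbitrary, Theorem 2 follows. ∎

### b. A system with a quasi-periodic component

We prove Theorem 3. Take $\Lambda=2c_0L/b^d$, so that $R=(2c_0/\omega_d)^{1/d}/b$ and $\Lambda\to\infty$. Condition on $x_d$. Let $Re_t$ be the distance on the circle from $x_d+t\phi$ to $z_d$. Only the times in $I=\{0\le t<L:e_t<1\}$ can be occupied.

For $g\ge1$, the distance from $g\phi$ to the integers is at least $1/(3g)$. Distinct elements of $I$ are therefore more than $1/(6R)$ apart, and this exceeds $W$ if $c_0$ is small. Thus $|I|\le CRL$, and the modified marks indexed by $I$ are independent.

At time $t$, the squared distance divided by $R^2$ has, on $[0,1)$, the density

$$
g_t(v)=\tfrac{d-1}2\,\omega_{d-1}R^{d-1}(v-e_t^2)^{(d-3)/2}\,\mathbf 1_{\{v>e_t^2\}} .
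$$

Since $d\ge3$,

$$
\int_0^1g_t(v)^2v^{1-d/2}\,dv\le CR^{2d-2}\int_0^1v^{d/2-2}\,dv\le CR^{2d-2}.
$$

By the Cauchy–Schwarz inequality, (a) holds with $m=CR^{d-1}$.

For a function $F$ of bounded variation on the circle, Koksma's inequality and the discrepancy bound for the golden rotation give

$$
\Big|\sum_{0\le t<L}F(x_d+t\phi)-L\int F\Big|\le C\log L\cdot\operatorname{variation}(F)
$$

(Kuipers and Niederreiter 1974, chapter 2). For fixed $v$, the quantity $g_t(v)$ is a function of $x_d+t\phi$ with variation at most $CR^{d-1}$. Hence

$$
\Big|\sum_tg_t(v)-\Lambda\tfrac d2v^{d/2-1}\Big|\le CR^{d-1}\log L .
$$

Apply the Proposition with dependence range $0$ and $n=1$. All chains are then singletons, and

$$
d_{\rm TV}(\Xi,\Pi)\le CR^{d-1}\log L+C\frac{\log\Lambda}{LR^d}\,RL\,R^{2d-2}\le\frac{C\log L}{b^{d-1}}\longrightarrow0 .
$$

The bound is uniform in $x_d$ and $z$. Averaging over $x_d$, returning to the true marks and using (8) proves Theorem 3. ∎

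## 5. Conclusion

At the precisions considered here, determinism limits how many analog-to-target distances a Poisson model can describe jointly. For exponentially mixing Lipschitz systems of upper box dimension below $n+1$, the limit is at most of order $(L/b)^{n/(n+1)}$. Diagonal expanding maps with distinct multipliers attain this order, on average over targets. Without mixing, an explicit system of dimension $d\ge3$ reaches order $L/b^d$, while no Lipschitz system of finite box dimension exceeds order $L/b$.

We have not determined the limiting error inside the critical window, nor whether general hyperbolic systems attain the threshold.

## Appendix A. Joint density of at most $d$ distances

We prove the Lemma. By invariance, take $S=\{0=t_1<\dots<t_j\}$, with $2\le j\le d$ and $t_j\le dW$. Let $t_\alpha,t_\beta$ be the two distinguished times in (b). It suffices to treat one such pair and then add the bounds over all pairs.

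*The Jacobian.* Write $y_i=(y_{il})_{l\le d}$, $v_i=|y_i|^2/R^2$ and $x=(x',x'')\in\mathbb T^j\times\mathbb T^{d-j}$. Put

$$
V=\prod_{l\le j}q_l^{t_l},\qquad J=V^{-1}\det\big(q_l^{t_i}y_{il}/R\big)_{i,l\le j}.
$$

On $E_S$ we have $|\det\partial v/\partial x'|=2^jR^{-j}V|J|$.

Removing an inversion from a permutation $\pi$ increases $\prod_lq_l^{t_{\pi(l)}}$. The factor gained is at least $\min_l(q_{l+1}/q_l)^{g}$, where $g$ is the smallest gap of $S$. This factor tends to infinity, because $S$ is spread. For large $L$, the determinant and the permanent therefore satisfy

$$
\det(q_l^{t_i})_{i,l\le j}\ge V/2,\qquad \operatorname{per}(q_l^{t_i})_{i,l\le j}\le j!\,V. \tag{A1}
$$

*A negative moment.* Define

$$
\Phi=|J|\prod_{l>j}\frac{|y_{\alpha l}\,y_{\beta l}|}{R^2},\qquad \theta=1-\frac1{\log L}.
$$

We claim that

$$
\iint_{E_S}\Phi^{-\theta}\,dx\,dz\le C(\log L)^{2d}R^{\,j^2+2(d-j)}. \tag{A2}
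$$

Enlarge the domain by keeping only the constraints $|y_{il}|\le R$ for $i,l\le j$, and $|y_{\alpha l}|,|y_{\beta l}|\le R$ for $l>j$. The integral then factorizes.

For each $l$, the map $(x_l,z_l)\mapsto(y_{\alpha l},y_{\beta l})$ is a surjective endomorphism of $\mathbb T^2$, so it preserves Lebesgue measure. Each $l>j$ thus contributes the factor $(2R\log L)^2$.

In the factor involving the first $j$ coordinates, replace $z_l$ by $z_l+R\zeta_l$ and average over $\zeta\in[-1,1]^j$. This leaves the integral unchanged. If the shifted constraints hold, the unshifted variables satisfy $|y_{il}|\le2R$ for $i,l\le j$. By (9), this restricts them to a set of measure at most $(CR)^{j^2}$. On that set, the shifted value of $J$ is

$$
V^{-1}\det\big(q_l^{t_i}(y_{il}/R-\zeta_l)\big)_{i,l\le j}.
$$

This polynomial is affine in each $\zeta_l$. By (A1), its coefficient of $\zeta_1\cdots\zeta_j$ has modulus at least $1/2$. Apply, one variable at a time, the inequality

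$$
\frac12\int_{-1}^1|u\zeta+u'|^{-\theta}\,d\zeta\le\frac{|u|^{-\theta}}{1-\theta}.
$$

The average of $|J|^{-\theta}$ is at most $2(\log L)^j$, which proves (A2).

*Discarding a small set.* For each $z$, let

$$
\Omega=E_S\cap\{\Phi\ge L^{-2d}\}\cap\{|y_\alpha|\,|y_\beta|\ge R^{d+2}\},\qquad \eta_S=2\operatorname{Leb}(E_S\setminus \Omega).
$$

By (A2) and Markov's inequality, the condition on $\Phi$ removes a set of pairs $(x,z)$ of measure at most $CL^{-2d}\le Cm^{d+1}$.

Under $dx\,dz$, the vectors $y_\alpha$ and $y_\beta$ are independent and uniform. The last condition therefore removes measure at most

$$
m^2R^{d^2}\big(1+d^2\log(1/R)\big)\le Cm^{d+1}.
$$

This gives the stated bound on $\int\eta_S\,dz$.

*The main term.* Put $\psi=(v_\alpha v_\beta)^{d/2-1}$. Writing $d-2=(j-2)+(d-j)$, we see that on $\Omega$

$$
\psi|J|\ge R^{d(j-2)}\Phi,\qquad \Phi^{-1}\le e^{2d}\Phi^{-\theta}.
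$$

By (A2), the function $B(z)=\int_\Omega(\psi|J|)^{-1}dx$ satisfies

$$
\int B(z)\,dz\le C(\log L)^{2d}R^{\,j^2+2(d-j)-d(j-2)}. \tag{A3}
$$

Let $h$ be as in (b), viewed as a function of $v\in[0,1)^j$. By the definition of $\nu$, we have $\int h^2\psi\,dv\le\sigma^2$.

Appendix B shows that, for fixed $z$ and $x''$, the map $x'\mapsto v$ takes each value at most $CW^jV$ times on $\Omega$. By (9), the relevant values of $x''$ have measure at most $(CR)^{j(d-j)}$. The area formula in $x'$ therefore gives

$$
\int_\Omega h^2\psi|J|\,dx\le CW^jR^{\,j+j(d-j)}\sigma^2 .
$$

By the Cauchy–Schwarz inequality, $\int_\Omega h\,dx\le A_S\sigma$ with $A_S^2=CW^jR^{\,j+j(d-j)}B(z)$. The integral of $h$ over $E_S\setminus\Omega$ is at most $\eta_S$, so (b) holds. Finally, (A3) gives

$$
\int A_S^2\,dz\le CW^j(\log L)^{2d}R^{4d-j}\le CW^{3d}m^3 .
$$

A last application of the Cauchy–Schwarz inequality proves the Lemma. ∎

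## Appendix B. Number of states with prescribed distances

Fix $z$, $x''$ and $v^0\in[0,1)^j$. We show that the equation $v(x')=v^0$ has at most $CW^jV$ solutions with $x\in\Omega$.

We use the multihomogeneous Bézout theorem (Morgan and Sommese 1987) in the following form. Consider $j$ polynomial equations in $j$ complex variables, where equation $i$ has degree at most $n_{il}$ in variable $l$. Then the number of solutions with nonzero Jacobian is at most $\operatorname{per}(n_{il})$.

*Separation of solutions.* At a solution $x_0'$ we have $|J|\ge\Phi\ge L^{-2d}$. The quantities $L$, $1/R$ and $q_l^{t_i}$ are all at most $e^{CW}$. We can therefore choose $M=e^{C_1W}$ and $\varrho=1/(4M^2)$, with $C_1$ a large constant, so that:

- on the closed ball of radius $\varrho$ about $x_0'$, all $|y_{il}|$ are at most $2R$;
- on that ball, the second derivative of $v$ has norm at most $M$;
- $Q=Dv(x_0')^{-1}$ has norm at most $M$, by Cramer's rule.

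On the ball we then have $\|Q\,Dv-\mathrm{Id}\|\le1/4$, so $v$ is injective there. Distinct solutions are thus more than $\varrho$ apart.

*Polynomial approximation.* For $|y|\le1/2$ we have $y^2=\pi^{-2}\arcsin^2(\sin\pi y)$. The right side is a power series in $\sin^2\pi y$ with bounded coefficients. Its truncation at order $W$ is a trigonometric polynomial $P$ of degree $W$, with

$$
|P(y)-y^2|+|P'(y)-2y|\le(CR)^{2W}\qquad\text{for }|y|\le2R .
$$

Put $\tilde v_i=R^{-2}\sum_lP(y_{il})$. Since $R\to0$, for large $L$ the maps $\tilde v$ and $v$ differ by at most $M^{-4}$ in $C^1$ norm on each of the balls above.

The map $x'\mapsto x'-Q(\tilde v(x')-v^0)$ then has derivative of norm at most $1/2$ on the ball. It moves $x_0'$ by at most $M^{-3}\le\varrho/6$. It therefore has a fixed point within $\varrho/3$ of $x_0'$. This point solves $\tilde v=v^0$ with nonzero Jacobian. By the separation just proved, different solutions $x'_0$ give different points.

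*Counting.* Use the variables $\exp(2\pi\sqrt{-1}\,x_l)$, $l\le j$. After multiplication by a monomial, the equation $\tilde v_i=v_i^0$ is polynomial of degree at most $2Wq_l^{t_i}$ in variable $l$. By Bézout's theorem and (A1), the number of solutions with nonzero Jacobian is at most

$$
(2W)^j\operatorname{per}(q_l^{t_i})_{i,l\le j}\le j!\,(2W)^jV. \qquad ∎
$$
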